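\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpartir}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bea}{\textsc{Bean}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kw}[1]{\mathbf{#1}}
\newcommand{\num}{\kw{num}}
\newcommand{\unit}{\kw{unit}}
\newcommand{\inl}{\kw{inl}\;}
\newcommand{\inr}{\kw{inr}\;}
\newcommand{\slet}[3]{\kw{let}\;#1=#2\;\kw{in}\;#3}
\newcommand{\dlet}[3]{\kw{dlet}\;#1=#2\;\kw{in}\;#3}
\newcommand{\stepid}{\Downarrow_{id}}
\newcommand{\stepap}{\Downarrow_{ap}}
\DeclareMathOperator{\Ran}{Ran}

\title{\bea{} Without Lenses:\\ A Short Proof of Backward Error Soundness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

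\begin{abstract}
\emph{Backward error soundness} is the main guarantee of \bea{}, the
first-order language of Kellison, Zielinski, Bindel, and Hsu. In a rounding
model without underflow or overflow, it says that the floating-point result of
a well-typed program is the exact result on a nearby input, and that the typing
context bounds the change in each variable. The existing proof constructs a
category of lenses and connects it to evaluation through an intermediate
language.

We prove the same theorem, for the whole language and with the same bounds, by
one induction on typing derivations. The induction shows that the exact range
of a program over a box of inputs contains a ball around its floating-point
result. The argument also adapts to single-use higher-order functions, for
programs whose inputs and output are first-order.
\end{abstract}

\section{Introduction}
A floating-point program rarely returns the exact answer, but it often returns
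the exact answer for slightly different data. \emph{Backward error analysis}
measures how different the data must be~\cite{higham}. Kellison, Zielinski,
Bindel, and Hsu~\cite{bean} automate this analysis with the type system of
\bea{}, in which each input that may be perturbed carries a real number, its
\emph{grade}. Their main theorem, \emph{backward error soundness}, states that
the grades bound the backward error.

\paragraph{Challenges.}
The statement is too weak to serve as its own induction hypothesis. To account
for the rounding in a later operation we must change the result of an earlier
one, so we need inputs that produce results other than the computed one. The
proof in~\cite{bean} supplies these inputs through a backward map, packaged
with the exact and rounded functions as a \emph{lens}. It constructs tensor
products, coproducts, a graded comonad, and a discrete monad for lenses, and
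interprets each typing rule. It then returns to program evaluation by
soundness, adequacy, and pairing results for a second language. The details
occupy six appendices.

\paragraph{Solution.}
We compute forward with sets. Let the inputs vary over a box, and consider the
set of all exact results, the \emph{range} of the program. The theorem says that
the rounded result lies in this range. Ranges are usually hard to compute
compositionally, but interval analysis has a classical exception: expressions
in which each variable occurs once~\cite{moore}. \bea{} imposes this
restriction, along each branch, on the variables that can vary. We can therefore
follow a ball of exact results through the program, losing a little of its
radius at each rounding.

\paragraph{Contribution 1: A direct proof (Section~\ref{sec:meta}).}
We prove backward error soundness~\cite[Theorem~3.1]{bean} under its original
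hypotheses, including sums, discrete variables, and division by zero. The proof
is a single lemma about the operational semantics, with four groups of cases.
It uses no backward maps, no denotational model, and no earlier results.

\paragraph{Contribution 2: Single-use functions (Appendix~\ref{app:ho}).}
Higher-order functions are left as future work in~\cite{bean}. We extend the
argument to functions that are used at most once, and obtain soundness for
programs with first-order inputs and output. The main proof does not depend on
this extension.

\section{Background and Overview}\label{sec:overview}

\subsection{Rounding Error and Intervals}
We use the same rounding model as~\cite{bean}, due to Olver~\cite{olver}. Fix
$\eps>0$; for unit roundoff $u$ one takes $\eps=u/(1-u)$. An operation with
exact result $c$ returns $c\exp(\delta)$ for some $|\delta|\le\eps$. Underflow
and overflow are outside the model. For $t\ge0$ put
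\[
  I_t \triangleq \{\exp(\delta) : |\delta|\le t\}.
\]
Arithmetic on sets is elementwise, so $I_sI_t=I_s/I_t=I_{s+t}$. In particular,
\begin{equation}\label{eq:round}
  v\in cI_\eps \quad\Longrightarrow\quad cI_{\eps+t}\supseteq vI_t .
\end{equation}
Thus we can move the center of an interval from an exact result to its rounded
value by giving up $\eps$ of the radius.

\subsection{A Motivating Example}
\bea{} assigns the following judgment to a program computing $zx+y$:
\[
  z:m(\num)\mid x:_{2\eps}\num,\ y:_{\eps}\num\vdash
  \slet{w}{\kw{dmul}\;z\;x}{\kw{add}\;w\;y}:\num .
\]
It promises that the rounding errors can be explained by moving $x$ within
$xI_{2\eps}$ and $y$ within $yI_\eps$, with $z$ fixed. Let $w\in zxI_\eps$ and
$v\in(w+y)I_\eps$ be the two computed numbers. The exact results on the
permitted inputs form the set
\[
  z(xI_{2\eps})+yI_\eps
  \ \supseteq\ wI_\eps+yI_\eps
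  \ \supseteq\ (w+y)I_\eps
  \ \ni\ v ,
\]
so the promise holds. Section~\ref{sec:meta} carries out this calculation for
an arbitrary program.

\section{The \bea{} Language}\label{sec:language}
This section recalls the definitions of~\cite{bean} and states the theorem.

\subsection{Types}
Types and values are given by
\[
  \sigma,\tau ::= \unit\mid\num\mid\sigma\otimes\tau\mid\sigma+\tau\mid m(\sigma),
  \qquad
  v,w ::= ()\mid a\in\R\mid(v,w)\mid\inl v\mid\inr v .
\]
Types of the form $m(\sigma)$ are \emph{discrete} and are denoted by $\alpha$.
Each type has a set $V_\sigma$ of values and a distance $d_\sigma$ with values
in $[0,\infty]$.
\begin{itemize}
\item $V_\unit=\{()\}$, with distance $0$.
\item $V_\num=\R$. The distance from $a$ to $b$ is $|\ln(a/b)|$ if $ab>0$, is
  $0$ if $a=b=0$, and is $\infty$ otherwise.
\item $V_{\sigma\otimes\tau}=V_\sigma\times V_\tau$, with the maximum of the
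  two distances.
\item $V_{\sigma+\tau}=\inl V_\sigma\cup\inr V_\tau$. Each summand keeps its
  distance, and values with different tags are at distance $\infty$.
\item $V_{m(\sigma)}=V_\sigma$. Equal values are at distance $0$ and distinct
  values at distance $\infty$.
\end{itemize}

\subsection{Typing Relation}
A judgment $\Phi\mid\Gamma\vdash e:\tau$ has a context $\Phi$ of
\emph{discrete} variables $z:\alpha$ and a context $\Gamma$ of \emph{linear}
variables $x:_r\sigma$ with grades $r\in[0,\infty)$. All declared variables are
distinct; in particular, $\Gamma,\Delta$ is a disjoint union. The context
$r+\Gamma$ is $\Gamma$ with every grade increased by $r$.
Figure~\ref{fig:typing} gives the terms and their typing rules. The free
variables of a typed term are declared in its contexts, and we take bound
variables to be fresh.

\begin{figure}[t]
\small
\begin{mathpar}
\inferrule*[right=(Var)]{ }{\Phi\mid\Gamma,x:_r\sigma\vdash x:\sigma}
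\and
\inferrule*[right=(DVar)]{ }{\Phi,z:\alpha\mid\Gamma\vdash z:\alpha}
\and
\inferrule*[right=(Unit)]{ }{\Phi\mid\Gamma\vdash():\unit}
\and
\inferrule*[right=($\otimes$I)]
 {\Phi\mid\Gamma\vdash e_1:\sigma_1 \\ \Phi\mid\Delta\vdash e_2:\sigma_2}
 {\Phi\mid\Gamma,\Delta\vdash(e_1,e_2):\sigma_1\otimes\sigma_2}
\and
\inferrule*[right=(Disc)]
 {\Phi\mid\Gamma\vdash e_0:\sigma}{\Phi\mid\Gamma\vdash{!e_0}:m(\sigma)}
\and
\inferrule*[right=($+$I$_L$)]
 {\Phi\mid\Gamma\vdash e_0:\sigma_1}
 {\Phi\mid\Gamma\vdash\inl e_0:\sigma_1+\sigma_2}
\and
\inferrule*[right=($+$I$_R$)]
 {\Phi\mid\Gamma\vdash e_0:\sigma_2}
 {\Phi\mid\Gamma\vdash\inr e_0:\sigma_1+\sigma_2}
\and
\inferrule*[right=(Let)]
 {\Phi\mid\Gamma\vdash e_0:\sigma \\ \Phi\mid\Delta,x:_r\sigma\vdash f:\tau}
 {\Phi\mid r+\Gamma,\Delta\vdash\slet{x}{e_0}{f}:\tau}
\and
\inferrule*[right=(DLet)]
 {\Phi\mid\Gamma\vdash e_0:\alpha \\ \Phi,z:\alpha\mid\Delta\vdash f:\tau}
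 {\Phi\mid\Gamma,\Delta\vdash\dlet{z}{e_0}{f}:\tau}
\and
\inferrule*[right=($\otimes$E$_\sigma$)]
 {\Phi\mid\Gamma\vdash e_0:\sigma_1\otimes\sigma_2 \\
  \Phi\mid\Delta,x:_r\sigma_1,y:_r\sigma_2\vdash f:\tau}
 {\Phi\mid r+\Gamma,\Delta\vdash\slet{(x,y)}{e_0}{f}:\tau}
\and
\inferrule*[right=($\otimes$E$_\alpha$)]
 {\Phi\mid\Gamma\vdash e_0:\alpha_1\otimes\alpha_2 \\
  \Phi,z_1:\alpha_1,z_2:\alpha_2\mid\Delta\vdash f:\tau}
 {\Phi\mid\Gamma,\Delta\vdash\dlet{(z_1,z_2)}{e_0}{f}:\tau}
\and
\inferrule*[right=($+$E)]
 {\Phi\mid\Gamma\vdash e_0:\sigma_1+\sigma_2 \\
  \Phi\mid\Delta,x:_r\sigma_1\vdash f_1:\tau \\
  \Phi\mid\Delta,y:_r\sigma_2\vdash f_2:\tau}
 {\Phi\mid r+\Gamma,\Delta\vdash
  \kw{case}\;e_0\;\kw{of}\;(\inl x.f_1\mid\inr y.f_2):\tau}
\and
\inferrule*[right={(Add, Sub)}]
 {q,r\ge\eps \\ \kw{op}\in\{\kw{add},\kw{sub}\}}
 {\Phi\mid\Gamma,x:_q\num,y:_r\num\vdash\kw{op}\;x\;y:\num}
\and
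\inferrule*[right=(Mul)]
 {q,r\ge\eps/2}
 {\Phi\mid\Gamma,x:_q\num,y:_r\num\vdash\kw{mul}\;x\;y:\num}
\and
\inferrule*[right=(Div)]
 {q,r\ge\eps/2}
 {\Phi\mid\Gamma,x:_q\num,y:_r\num\vdash\kw{div}\;x\;y:\num+\unit}
\and
\inferrule*[right=(DMul)]
 {r\ge\eps}
 {\Phi,z:m(\num)\mid\Gamma,x:_r\num\vdash\kw{dmul}\;z\;x:\num}
\end{mathpar}
\caption{The typing rules of \bea{}~\cite[Figure~3]{bean}.}
\label{fig:typing}
\end{figure}

\subsection{Operational Semantics}
Closed terms, which may contain real constants, have an \emph{ideal} evaluation
relation $\stepid$ and an \emph{approximate} one $\stepap$. As in~\cite{bean},
both read $!e$ as $e$, $\kw{dlet}$ as $\kw{let}$, and $\kw{dmul}$ as
$\kw{mul}$. We write $e[\theta]$ for the result of applying a substitution
$\theta$ of values for variables.

It is convenient to describe the five binding forms together. Each has a
\emph{head} $e_0$ and one or two \emph{clauses} $P\Rightarrow f$, where $P$ is
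a pattern. The terms $\slet{P}{e_0}{f}$ and $\dlet{P}{e_0}{f}$ have the single
clause $P\Rightarrow f$, with $P$ a variable or a pair of variables. A
$\kw{case}$ has the clauses $\inl x\Rightarrow f_1$ and $\inr y\Rightarrow f_2$.
The rules common to both relations are then
\begin{mathpar}
\inferrule{ }{()\Downarrow()}
\and
\inferrule{a\in\R}{a\Downarrow a}
\and
\inferrule{e_1\Downarrow v_1 \\ e_2\Downarrow v_2}{(e_1,e_2)\Downarrow(v_1,v_2)}
\and
\inferrule{e\Downarrow v}{\inl e\Downarrow\inl v}
\and
\inferrule{e\Downarrow v}{\inr e\Downarrow\inr v}
\end{mathpar}
and, for a binding form $e$ with head $e_0$ and a clause $P\Rightarrow f$,
\begin{equation}\label{eq:bind}
  \frac{e_0\Downarrow P[\theta]\qquad f[\theta]\Downarrow v}{e\Downarrow v},
\end{equation}
where $\theta$ assigns values to the variables of $P$. A value evaluates to
itself and to nothing else.

The relations differ only in arithmetic. Suppose the operands evaluate to reals
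$a$ and $b$, and let $c$ be $a+b$, $a-b$, $ab$, or $a/b$, as appropriate. The
ideal result is $c$, and the approximate result is an element of $cI_\eps$.
Division tags its result with $\kw{inl}$ when $b\ne0$; when $b=0$ it returns
$\inr()$ under both relations. We allow any element of $cI_\eps$ at each
operation, which covers every fixed rounding rule that satisfies the model.

\subsection{Backward Error Soundness}
Write $\gamma\vDash\Gamma$ if $\gamma$ assigns to each variable of $\Gamma$ a
value of its type, and likewise $\pi\vDash\Phi$.

\begin{theorem}[Backward Error Soundness {\cite[Theorem~3.1]{bean}}]
\label{thm:main}
Suppose that $\Phi\mid\Gamma\vdash e:\tau$, that $\pi\vDash\Phi$ and
$\gamma\vDash\Gamma$, and that $e[\pi,\gamma]\stepap v$. Then there is
$\tilde\gamma\vDash\Gamma$ such that
\[
  e[\pi,\tilde\gamma]\stepid v
  \qquad\text{and}\qquad
  d_\sigma(\gamma(x),\tilde\gamma(x))\le r
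  \quad\text{for every }x:_r\sigma\text{ in }\Gamma .
\]
\end{theorem}

\section{Ranges and Metatheory}\label{sec:meta}

\subsection{Balls, Boxes, and Ranges}
For $v\in V_\sigma$ and $0\le t<\infty$, let
$B_\sigma(v,t)\triangleq\{w\in V_\sigma: d_\sigma(v,w)\le t\}$. This ball
contains $v$ and grows with $t$. The definition of the distances gives
\begin{equation}\label{eq:balls}
\begin{gathered}
  B_\num(a,t)=aI_t,\qquad B_\unit((),t)=\{()\},\qquad B_\alpha(v,t)=\{v\},\\
  B_{\sigma\otimes\tau}((v,w),t)=B_\sigma(v,t)\times B_\tau(w,t),\qquad
  B_{\sigma+\tau}(\inl v,t)=\inl B_\sigma(v,t),
\end{gathered}
\end{equation}
and symmetrically for $\kw{inr}$.

\begin{definition}[Boxes and Ranges]
The \emph{box} around $\gamma\vDash\Gamma$, and the \emph{range} of a term $e$
over a set $G$ of substitutions, are
\[
  B_\Gamma(\gamma,t)\triangleq\prod_{x:_r\sigma\in\Gamma}B_\sigma(\gamma(x),r+t),
  \qquad
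  \Ran(e,G)\triangleq\{w : e[\gamma']\stepid w\text{ for some }\gamma'\in G\}.
\]
\end{definition}

\noindent For $\gamma\vDash\Gamma$ and $\eta\vDash\Delta$ we have, by definition,
\begin{equation}\label{eq:split}
  B_{r+\Gamma,\Delta}((\gamma,\eta),t)=B_\Gamma(\gamma,r+t)\times B_\Delta(\eta,t).
\end{equation}

\subsection{Metatheory}

\begin{lemma}[Range Inclusion]\label{lem:range}
Under the hypotheses of Theorem~\ref{thm:main}, we have $v\in V_\tau$ and
\[
  \Ran\bigl(e[\pi],B_\Gamma(\gamma,t)\bigr)\ \supseteq\ B_\tau(v,t)
  \qquad\text{for every }t\ge0 .
\]
\end{lemma}

\begin{proof}
We use induction on the typing derivation, for all $\pi$, $\gamma$, $v$, and $t$
at once. Contexts and subterms are named as in Figure~\ref{fig:typing}, and the
substitution $\pi$ is left implicit. When a rule splits the linear context into
$\Gamma$ and $\Delta$, we call the two parts of the input $\gamma$ and $\eta$.

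\medskip\noindent\textbf{Case (Var), (DVar), (Unit).}
Here $v$ is $\gamma(x)$, $\pi(z)$, or $()$, and so has the stated type. For
(Var) the range is $B_\sigma(v,r+t)\supseteq B_\sigma(v,t)$. For the other two
rules, the range and the ball are both $\{v\}$.

\medskip\noindent\textbf{Case ($\otimes$I), ($+$I$_L$), ($+$I$_R$), (Disc).}
Let $v_i$ be the value of the subterm $e_i$ in the approximate evaluation. Then
$v$ is $(v_1,v_2)$, $\inl v_0$, $\inr v_0$, or $v_0$, and has the stated type by
induction. Put $G=B_\Gamma(\gamma,t)$ and, for pairs, $H=B_\Delta(\eta,t)$. The
evaluation rules and the induction hypothesis give
\begin{alignat*}{2}
  \Ran((e_1,e_2),G\times H)&=\Ran(e_1,G)\times\Ran(e_2,H)
     &&\supseteq B_{\sigma_1}(v_1,t)\times B_{\sigma_2}(v_2,t),\\
  \Ran(\inl e_0,G)&=\inl\Ran(e_0,G)&&\supseteq\inl B_{\sigma_1}(v_0,t),\\
  \Ran({!e_0},G)&=\Ran(e_0,G)&&\supseteq\{v_0\},
\end{alignat*}
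and symmetrically for $\kw{inr}$. The first equality holds because $e_1$ and
$e_2$ share no linear variable. By~\eqref{eq:balls}, each set on the right is
the required ball.

\medskip\noindent\textbf{Case (Let), ($\otimes$E$_\sigma$), ($+$E), (DLet),
($\otimes$E$_\alpha$).}
Set $r=0$ for the last two rules. By~\eqref{eq:split} the box is $G\times H$,
where $G=B_\Gamma(\gamma,r+t)$ and $H=B_\Delta(\eta,t)$. The approximate
evaluation ends with rule~\eqref{eq:bind}, so there are a clause
$P\Rightarrow f$ and a substitution $\theta$ with
\[
  e_0[\gamma]\stepap P[\theta]\qquad\text{and}\qquad f[\eta,\theta]\stepap v .
\]
Let $\sigma$ be the type of $e_0$. By induction $P[\theta]\in V_\sigma$, so
$\theta$ is well typed. Let $\Theta$ be the product, over the variables of $P$,
of the balls of radius $r+t$ around their values under $\theta$. The induction
hypothesis for $e_0$ at radius $r+t$, together with~\eqref{eq:balls}, gives
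\[
  \Ran(e_0,G)\ \supseteq\ B_\sigma(P[\theta],r+t)
  \ =\ \{P[\theta']:\theta'\in\Theta\}.
\]
Suppose $f[\eta',\theta']\stepid w$ with $\eta'\in H$ and $\theta'\in\Theta$.
Choose $\gamma'\in G$ with $e_0[\gamma']\stepid P[\theta']$. As $\Gamma$ and
$\Delta$ are disjoint, rule~\eqref{eq:bind} yields $e[\gamma',\eta']\stepid w$.
Hence
\begin{equation}\label{eq:compose}
  \Ran(e,G\times H)\ \supseteq\ \Ran(f,H\times\Theta).
\end{equation}
If the variables of $P$ are linear, they have grade $r$, and $H\times\Theta$ is
the box at radius $t$ for the premise that types $f$. If they are discrete, then
$\Theta=\{\theta\}$; we add $\theta$ to $\pi$, and the box for that premise is
$H$. In both cases the induction hypothesis for $f$ says that $v\in V_\tau$ and
that the right side of~\eqref{eq:compose} contains $B_\tau(v,t)$.

\medskip\noindent\textbf{Case (Add), (Sub), (Mul), (Div), (DMul).}
The result has the stated type by the definition of evaluation. Let $a$ and $b$
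be the values of the operands. For a division with $b=0$, the required ball is
$\{\inr()\}$, and ideal evaluation at the given input returns this value.

Otherwise let $c$ be the exact result, and put $s=\eps+t$. Over the box the two
operands vary independently. A linear operand varies over a ball of radius at
least $s$ in (Add), (Sub), and (DMul), and at least $\eps/2+t\ge s/2$ in (Mul)
and (Div). Now
\begin{align*}
  aI_s\pm bI_s&\supseteq(a\pm b)I_s, & a\,(bI_s)&=ab\,I_s,\\
  (aI_{s/2})(bI_{s/2})&=ab\,I_s, & (aI_{s/2})/(bI_{s/2})&=(a/b)I_s .
\end{align*}
For division, $bI_{s/2}$ does not contain $0$, so $v$ and all these quotients
carry the tag $\kw{inl}$, which we suppress. In each case the range contains
$cI_s$, and $cI_s\supseteq vI_t$ by~\eqref{eq:round}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $t=0$ in Lemma~\ref{lem:range}. Since $v\in B_\tau(v,0)$, some
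$\tilde\gamma\in B_\Gamma(\gamma,0)$ satisfies $e[\pi,\tilde\gamma]\stepid v$.
Membership in this box means that $\tilde\gamma\vDash\Gamma$ and that each
variable has moved by at most its grade.
\end{proof}

\section{Related Work}

\subsubsection*{Backward Error Lenses}
The language, the theorem, and the insight that linearity lets backward error
bounds compose are due to Kellison et al.~\cite{bean}. The only earlier proof
we know is their lens proof, which also appears in Kellison's
dissertation~\cite{thesis}. Their lens laws imply our range inclusion, and the
idea of reaching outputs near the computed one is theirs.

Zielinski and Hsu~\cite{shel} weaken those laws to obtain \emph{relational
lenses}, on which they build a new category and a sound search procedure that
handles many programs with variable reuse. For real vectors and a fixed radius,
our inclusion is their Definition~3.3 with the backward map existentially
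quantified. Our binding case plays the role of their composition theorem, and
our arithmetic case is a set form of the usual rescaling of
operands~\cite{higham,olver}, which they also use~\cite[Example~4.10]{shel}.

The invariant is therefore not new. Our contribution is to show that, stated as
an inclusion of sets, it can be proved for all of \bea{} directly from the
evaluation rules. Equation~\eqref{eq:split} does the work of the tensor product
and graded comonad. Singleton balls do the work of the discrete monad and its
contraction maps. Four interval relations replace the five arithmetic lenses and
their logarithmic estimates. Finally, ranges are defined by evaluation, so no
normalization, adequacy, or pairing theorem is needed.

\subsubsection*{Interval Analysis}
Interval evaluation gives the exact range of an arithmetic expression in which
each variable occurs once~\cite{moore}. Our pair and binding cases apply the idea
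behind this fact to programs. Describing backward error through the set of exact
solutions for data in a box is also classical; for linear systems it goes back
to Oettli and Prager~\cite{oettli}.

\subsubsection*{Under-Approximate Program Logics}
Lemma~\ref{lem:range} says that every element of one set is reachable from some
element of another. Assertions of this form are the triples of reverse Hoare
logic~\cite{reverse} and incorrectness logic~\cite{ohearn},
and~\eqref{eq:compose} corresponds to their sequencing rule.

\section{Conclusion and Future Directions}
Backward error soundness for \bea{} follows from one inclusion: enlarging every
input radius by $t$ makes the exact range contain the ball of radius $t$ around
the computed result. Linearity keeps the sets of inputs in product form, and the
grades pay for the radius lost to rounding.

\subsubsection*{Variable Reuse}
If a perturbed variable is used twice, the range of a pair need not be a product,
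and our proof does not apply. It would be interesting to know whether the
correlated perturbations of~\cite{shel} lead to a type system with an equally
short soundness proof.

\begin{thebibliography}{10}
\bibitem{reverse} E.~de Vries and V.~Koutavas.
Reverse Hoare logic. In \emph{Software Engineering and Formal Methods (SEFM)}, 2011.

\bibitem{higham} N.~J. Higham.
\emph{Accuracy and Stability of Numerical Algorithms}, second edition. SIAM, 2002.

\bibitem{thesis} A.~E. Kellison.
\emph{Type-Based Approaches to Rounding Error Analysis}. PhD dissertation,
Cornell University. arXiv:2501.14598.

\bibitem{bean} A.~E. Kellison, L.~Zielinski, D.~Bindel, and J.~Hsu.
Bean: A language for backward error analysis.
\emph{Proc. ACM Program. Lang.} 9 (PLDI), 2025.
Version with appendices: arXiv:2501.14550.

\bibitem{kripke} J.~C. Mitchell and E.~Moggi.
Kripke-style models for typed lambda calculus.
\emph{Ann. Pure Appl. Logic} 51:99--124, 1991.

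\bibitem{moore} R.~E. Moore. \emph{Interval Analysis}. Prentice-Hall, 1966.

\bibitem{oettli} W.~Oettli and W.~Prager.
Compatibility of approximate solution of linear equations with given error
bounds for coefficients and right-hand sides.
\emph{Numer. Math.} 6:405--409, 1964.

\bibitem{ohearn} P.~W. O'Hearn.
Incorrectness logic. \emph{Proc. ACM Program. Lang.} 4 (POPL), 2020.

\bibitem{olver} F.~W.~J. Olver.
A new approach to error arithmetic.
\emph{SIAM J. Numer. Anal.} 15:368--393, 1978.

\bibitem{shel} L.~Zielinski and J.~Hsu.
Synthesizing backward error bounds, backward. PLDI 2026. arXiv:2604.15633.
\end{thebibliography}

\appendix
\section{Single-Use Higher-Order Functions}\label{app:ho}
This appendix is not needed for Theorem~\ref{thm:main}. Extend \bea{} with types
$\sigma\multimap_r\tau$, for $r\ge0$, and the rules
\begin{mathpar}
\inferrule*[right=(Abs)]
 {\Phi\mid\Gamma,x:_r\sigma\vdash f:\tau}
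 {\Phi\mid\Gamma\vdash\lambda x.f:\sigma\multimap_r\tau}
\and
\inferrule*[right=(App)]
 {\Phi\mid\Gamma\vdash e_0:\sigma \\ \Phi\mid\Delta\vdash f:\sigma\multimap_r\tau}
 {\Phi\mid r+\Gamma,\Delta\vdash f\,e_0:\tau}
\end{mathpar}
A type is \emph{first-order} if it contains no arrow. We allow $m(\sigma)$ only
for first-order $\sigma$, so functions cannot be duplicated. Closed abstractions
are values and evaluate to themselves. Under both relations,
$f\,e_0\Downarrow v$ when $f\Downarrow\lambda x.g$, $e_0\Downarrow a$, and
$g[a/x]\Downarrow v$.

\begin{theorem}\label{thm:ho}
Theorem~\ref{thm:main} holds in the extended language whenever $\tau$ and the
types in $\Gamma$ are first-order.
\end{theorem}

We replace the property of containing a ball by a logical relation. Its function
clause quantifies over smaller radii, in the usual Kripke style~\cite{kripke}.
For sets $S$ and $A$ of values, put
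\[
  S\cdot A\triangleq\{w: g\,a'\stepid w\text{ for some }g\in S,\ a'\in A\}.
\]

\begin{definition}[Covers]
For a value $v$ and $t\ge0$, define a family $C_\sigma(v,t)$ of sets of values,
called \emph{covers}, by recursion on $\sigma$. A set $S$ belongs to it under the
following conditions.
\begin{itemize}
\item For $\sigma$ equal to $\num$, $\unit$, or $\alpha$: $v\in V_\sigma$ and
  $S\supseteq B_\sigma(v,t)$.
\item For $\sigma_1\otimes\sigma_2$: $v=(v_1,v_2)$ and
  $S\supseteq S_1\times S_2$ for some $S_i\in C_{\sigma_i}(v_i,t)$.
\item For $\sigma_1+\sigma_2$: $v=\inl v_1$ and $S\supseteq\inl S_1$ for some
  $S_1\in C_{\sigma_1}(v_1,t)$, or symmetrically with $\kw{inr}$.
\item For $\sigma_1\multimap_r\sigma_2$: $S\neq\emptyset$, and
  $S\cdot A\in C_{\sigma_2}(b,s)$ whenever $0\le s\le t$, $v\,a\stepap b$, and
  $A\in C_{\sigma_1}(a,r+s)$.
\end{itemize}
\end{definition}

Induction on types shows that covers are nonempty, that supersets of covers are
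covers, and that $C_\sigma(v,t)\subseteq C_\sigma(v,s)$ for $s\le t$. For
first-order $\sigma$, the same induction and~\eqref{eq:balls} give
\begin{equation}\label{eq:fo}
  S\in C_\sigma(v,t)\iff v\in V_\sigma\text{ and }S\supseteq B_\sigma(v,t).
\end{equation}
If $\gamma$ assigns values to the variables of $\Gamma$, a \emph{$t$-cover} of
$\gamma$ is a product $\prod_{x:_r\sigma\in\Gamma}S_x$ with
$S_x\in C_\sigma(\gamma(x),r+t)$.

\begin{proof}[Proof of Theorem~\ref{thm:ho}]
We prove the following claim for all judgments $\Phi\mid\Gamma\vdash e:\tau$ of
the extended language: if $\pi\vDash\Phi$, $G$ is a $t$-cover of $\gamma$, and
$e[\pi,\gamma]\stepap v$, then $\Ran(e[\pi],G)\in C_\tau(v,t)$. The theorem
follows from~\eqref{eq:fo} by taking $t=0$ and $G=B_\Gamma(\gamma,0)$.

We use induction on the derivation, with the notation of Lemma~\ref{lem:range}.
As in~\eqref{eq:split}, a $t$-cover for $r+\Gamma,\Delta$ is a product
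$G\times H$ of an $(r+t)$-cover for $\Gamma$ and a $t$-cover for $\Delta$.

\medskip\noindent\textbf{Variables, unit, and arithmetic.}
Unused variables do not affect the range, since their covers are nonempty. For
(Var) the range is $S_x\in C_\sigma(v,r+t)\subseteq C_\sigma(v,t)$. For (DVar)
and (Unit) it is the ball $\{v\}$. For arithmetic, the covers of the linear
operands contain the balls used in Lemma~\ref{lem:range}, so that calculation
and~\eqref{eq:fo} apply.

\medskip\noindent\textbf{Constructors.}
The three equalities for ranges in Lemma~\ref{lem:range} still hold. For pairs
and injections, they and the induction hypothesis give a cover by definition.
For (Disc), the premise has a first-order type, so by~\eqref{eq:fo} the value $v$
is well typed and lies in the range.

\medskip\noindent\textbf{Binding forms.}
By induction, $\Ran(e_0,G)\in C_\sigma(P[\theta],r+t)$. If the variables of $P$
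are linear, the definition of covers gives a product $\Theta$ of covers of their
values, at radius $r+t$, such that
$\Ran(e_0,G)\supseteq\{P[\theta']:\theta'\in\Theta\}$. If they are discrete,
\eqref{eq:fo} shows that $\theta$ is well typed and that this inclusion holds for
$\Theta=\{\theta\}$. Now~\eqref{eq:compose} follows as before. Its right side is
in $C_\tau(v,t)$ by induction, and hence so is its left side.

\medskip\noindent\textbf{Case (App).}
Let $g$ and $a$ be the approximate values of $f$ and $e_0$, so that
$g\,a\stepap v$. Since $f$ and $e_0$ share no linear variable,
\[
  \Ran(f\,e_0,G\times H)=\Ran(f,H)\cdot\Ran(e_0,G).
\]
By induction the factors belong to $C_{\sigma\multimap_r\tau}(g,t)$ and
$C_\sigma(a,r+t)$. The function clause with $s=t$ gives the claim.

\medskip\noindent\textbf{Case (Abs).}
Here $v=\lambda x.f[\gamma]$, and the range is the nonempty set
$S=\{\lambda x.f[\gamma']:\gamma'\in G\}$. Suppose $0\le s\le t$,
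$v\,a\stepap b$, and $A\in C_\sigma(a,r+s)$. Then $f[\gamma,a/x]\stepap b$, and
$G\times A$ is an $s$-cover of $(\gamma,a)$ for the context $\Gamma,x:_r\sigma$.
By induction, $S\cdot A=\Ran(f,G\times A)\in C_\tau(b,s)$, as the function
clause requires.
\end{proof}

\end{document}
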